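\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ep}{\epsilon_p}
\newcommand{\er}{\epsilon_r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\hat{x}}
\newcommand{\hF}{\hat{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Average-Reward Control without a Mixing Time:
Optimal Federated Learning from Steady-State Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for average-reward reinforcement learning grow with a time constant of the environment, such as its mixing time or its bias span $H$. With a simulator this is unavoidable: the optimal rate is $\tilde\Theta(SAH/\epsilon^2)$ for $S$ states, $A$ actions, and accuracy $\epsilon$. Recent work on federated TD learning instead draws states from the stationary distribution of the policy in use. In that model, the average reward of one policy can be estimated at a rate free of time constants. We prove that an optimal policy can also be found at such a rate. Our algorithm uses $\tilde O(SA\min\{S,1+H\}/\epsilon^2+\mathrm{poly}(S,A)\,\kappa/\epsilon)$ samples, where $1/\kappa$ is the smallest stationary probability under the uniform policy. This stays bounded as the mixing time tends to infinity. The algorithm needs no model parameters, has a linear speedup in the number of agents, and returns one policy that is $\epsilon$-optimal for every agent in a mildly heterogeneous fleet. We also show that the leading term is minimax optimal and that a linear dependence on $\kappa$ is necessary.
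\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicles, robots, and servers are often deployed in fleets that run one controller for a long time. Federated Reinforcement Learning (FRL) tries to improve that controller by combining what the devices observe. The devices are never identical, so the aim is a policy that serves all of them, learned at a per-device cost that falls with the size of the fleet \cite{jin,wang,labbi}.

For such continuing tasks, the natural criterion is the long-run average reward of a Markov Decision Process (MDP). Its sample complexity is well understood when a simulator returns a next state for any state-action pair. The optimal rate is $\tilde\Theta(SA\,t_{\rm mix}/\epsilon^2)$ in terms of the mixing time \cite{js,wbg}, and $\tilde\Theta(SAH/\epsilon^2)$ in terms of the span $H$ of the optimal differential value function \cite{wwy,zc}. Prior knowledge of $H$ can be dispensed with \cite{zc2}, and federated Q-learning has a linear speedup at a cost polynomial in $H$ \cite{jiao}. All these bounds diverge as the environment slows down, even when it has only two states.

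Naskar, Thoppe, Koochakzadeh, and Gupta \cite{source} work in a different model, which is common in the analysis of Temporal-Difference (TD) learning \cite{brs,samsonov}. Each sample starts from a state drawn from the stationary distribution of the policy. We call this \emph{steady-state sampling}. With $N$ agents and $T$ samples each, they estimate a policy's average reward with mean-squared error $O(1/(NT))$, plus a heterogeneity gap. Neither term involves a time constant. Their motivation is to learn a controller for the whole fleet, with a linear speedup and no knowledge of the dynamics. Their theorem, like its Markovian extension \cite{follow}, evaluates one given policy.

Can control also be free of time constants in this model? The known routes do not show it. Emulating a simulator costs $\tilde O(\kappa AH/\epsilon^2)$ samples. Treating deterministic policies as bandit arms costs about $A^S/\epsilon^2$. Policy improvement needs the differential value function, and its error bound in \cite{source} involves the inverse of the TD matrix, which grows as mixing slows. Moreover, with far fewer than $t_{\rm mix}$ samples, the transitions that determine the best policy may never be observed.

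In this work, we show that the answer is nevertheless yes, and we find the optimal rate. Steady-state sampling replaces $H$ by $\min\{S,H\}$. Our algorithm learns the set of achievable stationary distributions directly, from the way the steady state responds to a change of policy at one state. It needs this set only to a \emph{relative} accuracy that does not depend on $\epsilon$. The algorithm is \emph{parameter-free}, has a \emph{linear speedup}, and for small $\epsilon$ tolerates the largest order of heterogeneity under which a common $\epsilon$-optimal policy must exist. To our knowledge, this is the first polynomial sample bound for control of communicating MDPs that involves no mixing time, diameter, or span.

Several of our tools come from earlier work. The main one is O'Cinneide's entrywise perturbation bound \cite{ocinneide}. It is used in \cite{source,wang} to compare environments, and we apply it to compare policies. Changing one row of a Markov chain has a rank-one effect on its steady state \cite{schweitzer}; see also the line theorem of \cite{dadashi}. We use optimal designs for misspecified linear models as in \cite{lsw}, a logarithmic barrier on occupancy measures as in \cite{lee}, a coverage measure close to that of \cite{amortila}, and a total-variance bound in the spirit of \cite{azar}. One lower bound adapts the standard combination lock.

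Section~\ref{sec:setup} describes the model. Section~\ref{sec:alg} gives the algorithm and the two theorems. Section~\ref{sec:proof} derives the upper bound from six lemmas. Section~\ref{sec:tech} proves these lemmas and the lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Setup and Problem Formulation}
\label{sec:setup}

Agent $i\in[N]$ has an MDP $(\cS,\cA,\cR_i,\cP_i)$ with unknown rewards and transitions. Let $S:=|\cS|\ge2$, $A:=|\cA|\ge2$, and $n:=SA$. A stationary policy $\pi$ is \emph{positive} if $\pi(a|s)>0$ for all $s,a$. The uniform policy is denoted by $\mu$. We use the following versions of the assumptions in \cite{source}.

\begin{enumerate}
\item[$\cA_1$)] \textbf{Communication}: For each $i$, the chain $\cP_i^\mu$ induced by $\mu$ is irreducible.
\item[$\cA_2$)] \textbf{Heterogeneity bound}: For all $i,i'\in[N]$, $a\in\cA$, and $s\ne s'$,
\begin{align*}
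|\cR_i(s,a)-\cR_{i'}(s,a)|&\le\er,\\
|\cP_i(s'|s,a)-\cP_{i'}(s'|s,a)|&\le\ep\,\cP_i(s'|s,a).
\end{align*}
\item[$\cA_3$)] \textbf{Bounded rewards}: $\cR_i(s,a)\in[0,1]$.
\end{enumerate}
We write $\zeta:=\er+S\ep$.

By $\cA_1$, a positive policy $\pi$ has a unique stationary distribution $d_i^\pi>0$ at agent $i$. Let $r_i^\pi$ be its average reward. The supremum of $r_i^\pi$ over positive policies is the optimal average reward $r_i^*$ of that agent. Our goal is a policy $\hat\pi$ with $r_i^*-r_i^{\hat\pi}\le\epsilon$ for every $i$.

A \emph{steady-state sample} of $\pi$ at agent $i$ is a tuple $(s,a,R,s')$ with
\[
s\sim d_i^\pi,\quad a\sim\pi(\cdot|s),\quad s'\sim\cP_i(\cdot|s,a),
\]
and $R=\cR_i(s,a)$, drawn with fresh randomness. A learner may choose the agent and the positive policy adaptively for each sample. Our algorithm always picks the agent uniformly at random.

Symbols with no agent index refer to the \emph{mean MDP}, with $\cR:=\frac1N\sum_i\cR_i$ and $\cP:=\frac1N\sum_i\cP_i$. Define
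\[
\kappa:=1/\min_s d^\mu(s).
\]
This quantity is not a time constant. Making every transition lazier by a common factor leaves all stationary distributions, and hence $\kappa$, unchanged, while the mixing time grows without bound.

We index vectors in $\bR^n$ by $j=(s,a)$ and read inequalities and absolute values entrywise. Let $z(s):=\sum_a z(s,a)$. For $x>0$, define a norm and a policy by
\[
\|z\|_x:=\sum_j\frac{|z_j|}{x_j},\qquad \pi[x](a|s):=\frac{x(s,a)}{x(s)}.
\]
The \emph{occupancy measure} of $\pi$ is $x^\pi(s,a):=d^\pi(s)\pi(a|s)$. It lies in the polytope $\cD$ of all $z\ge0$ that satisfy
\begin{equation}
\label{e:flow}
\sum_j z_j=1,\qquad z(s')=\sum_j z_j\cP(s'|j)\quad\forall s'.
\end{equation}
Conversely, each positive $z\in\cD$ is the occupancy measure of $\pi[z]$. Hence $r^*=\max_{z\in\cD}\ip{\cR}{z}$. We fix a maximizer $x^*$.

Write $\cP_jh:=\sum_{s'}\cP(s'|j)h(s')$. By linear programming duality \cite{puterman}, there is an $h^*\in\bR^{\cS}$ with
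\[
\Delta_j:=r^*+h^*(s)-\cR_j-\cP_jh^*\ge0\qquad\forall j=(s,a).
\]
Let $H$ be the least span of such an $h^*$, and normalize so that $0\le h^*\le H$. Thus $H$ is at most the usual optimal bias span. From \eqref{e:flow},
\begin{equation}
\label{e:gap}
r^*-\ip{\cR}{z}=\ip{\Delta}{z}\qquad\forall z\in\cD.
\end{equation}
In particular, $\ip{\Delta}{x^*}=0$. The entries of $\Delta$ may be arbitrarily large.

\section{Proposed Algorithm and Main Result}
\label{sec:alg}

Algorithm~\ref{alg} runs in phases. A phase starts from a positive policy $\pi$ and a scale $\sigma\in(0,1]$ that bounds its suboptimality. It estimates $\cD$ around $x:=x^\pi$, estimates how the reward varies there, and moves to a new policy. The constants and sample sizes are in Table~\ref{tab}.

\emph{Probing.} For $j=(s,a)$, let $\pi^j$ agree with $\pi$ outside $s$ and double the odds of $a$ at $s$:
\[
\pi^j(b|s):=\frac{\pi(b|s)(1+\ind\{b=a\})}{1+\pi(a|s)}.
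\]
Let $x^j$ be its occupancy measure. Each of the $n+1$ policies $\pi,\pi^j$ is sampled until every state has occurred $m_0$ times as the first entry of a sample. If $s$ does so for the $m_0$-th time at sample $\tau_s$, we set $\hat d(s)\propto1/\tau_s$, normalized to sum to one. Multiplying $\hat d$ by the sampled policy gives the estimates $\hx$ and $\hx^j$.

\emph{The local polytope.} Define
\begin{align}
(Ez)(s,a)&:=z(s,a)-\pi(a|s)z(s),\nonumber\\
\hF(z)&:=\hx+\sum_j\frac{2(Ez)_j}{\hx^j_j}\,(\hx^j-\hx).\label{e:F}
\end{align}
Our estimate of the relevant part of $\cD$ is
\begin{equation}
\label{e:K}
\cK:=\{z:\ \hF(z)=z,\ z\ge\hx/16,\ \|z\|_{\hx}\le\Lambda\}.
\end{equation}
This is a bounded polytope, and it contains $\hx$.

\emph{The reward slope.} For a batch of $m$ samples of $\pi$, let $\hat u(h,r)\in\bR^n$ collect the TD errors by state-action pair:
\[
\hat u_j(h,r):=\frac1m\sum_{t:\,(s_t,a_t)=j}\big[R_t-r+h(s_t')-h(s_t)\big].
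\]
Using a batch of size $m_1$, the server solves the linear program
\begin{equation}
\label{e:LP}
\begin{aligned}
&\text{minimize }\max_s h(s)\ \text{ over }h\in[0,S]^{\cS},\ r\in[0,1]\\
&\text{subject to }\|\hat u(h,r)\|_1\le2Sn\sigma.
\end{aligned}
\end{equation}
It then computes a vector $\theta\in\bR^n$ in one of two ways.
\begin{enumerate}
\item \emph{Fast case: \eqref{e:LP} is feasible.} Let $(h,r)$ be a solution and $\hat H$ its value. Recompute $\hat u(h,r)$ on a fresh batch of size $m_2$, and set $\theta_j:=\hat u_j(h,r)/\hx_j$.
\item \emph{Slow case: \eqref{e:LP} is infeasible.} The Kiefer--Wolfowitz theorem \cite[Theorem~21.1]{ls} gives a distribution $\nu$ on at most $n^2$ vertices of $\cK$ with the following property. Every vertex $v$ lies in the range of $V:=\bE_{v'\sim\nu}[v'v'^\top]$, and $v^\top V^+v\le n$, where $V^+$ is the pseudoinverse. Sample each $\pi[v]$ exactly $\lceil m_3\nu(v)\rceil$ times. Let $\theta$ be a least-squares fit of the observed rewards on the corresponding vectors $v$.
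\end{enumerate}

\begin{algorithm}[t]
\caption{Steady-state policy optimization\label{alg}}
\KwIn{Accuracy $\epsilon$ and failure probability $\delta$.}
Set $\pi_0=\mu$ and $\sigma_0=1$\;
\For{$k=0,1,\dots$, as long as $\sigma_k>\epsilon/2$}{
Set $(\pi,\sigma,\ell)=(\pi_k,\sigma_k,\ell_k)$\;
Probe $\pi$ and form $\cK$ as in \eqref{e:K}\;
If $k=0$, store $\hx^\mu=\hx$ and $K_0=\lceil\log_2(2/\min_j\hx_j)\rceil$\;
Estimate the reward slope $\theta$\;
Find $y=\arg\max_{z\in\cK}\big\{\ip{\theta}{z}+\frac{\sigma}{8n}\sum_j\log z_j\big\}$\;
Set $w=(1-\frac{\sigma}{16})y+\frac{\sigma}{16}\hx^\mu$\;
Set $\pi_{k+1}=\pi[w]$ and $\sigma_{k+1}=\min\{1,2^{K_0-k-1}\}$\;
}
\KwOut{The last policy computed, denoted by $\hat\pi$.}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Parameters of Algorithm~\ref{alg}. The constants $c_0$ and $C_0$ are absolute.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
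\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Definition}\\\hline
$\Lambda$&$64n$\\
$\gamma$&$c_0/(Sn^{3/2})$\\
$\eta$&$\gamma/(150A\Lambda)=c_0/(9600\,n^{7/2})$\\
$\ell_k$&$\log(n(k+1)^2/\delta)$\\\hline
$m_0$&$\lceil C_0\ell/\eta^2\rceil$\\
$m_1$&$\lceil C_0\ell/\sigma^2\rceil$\\
$m_2$&$\lceil C_0\ell\,n(1+\hat H)(1+Sn^2\sigma)/\sigma^2\rceil$\\
$m_3$&$\lceil C_0\ell\,nS/\sigma^2\rceil+n^2$\\\hline
\end{tabular}
\end{table}

The algorithm is not given $H$, $\kappa$, $\ep$, or $\er$. Our main result is the following.

\begin{theorem}
\label{thm:upper}
There are absolute constants $c_0,C_0,c_1>0$ for which the following holds. Assume $\cA_1$--$\cA_3$, let $\epsilon,\delta\in(0,1)$, and suppose that $\zeta\le c_1\min\{\epsilon,n^{-2}\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} stops after $O(\log(\kappa A/\epsilon))$ phases and returns a policy with
\[
r_i^*-r_i^{\hat\pi}\le\epsilon\qquad\forall i\in[N].
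\]
On the same event, the number of samples drawn by all agents together is at most
\[
T=O\!\left(L\,\frac{SA\min\{S,1+H\}}{\epsilon^2}
+Ln^8\kappa\Big(\frac1\epsilon+\log(\kappa A)\Big)\!\right),
\]
where $L:=\log\big(n\log(\kappa A/\epsilon)/\delta\big)$.
\end{theorem}

The lower bounds already hold for identical agents. Say that a learner \emph{solves} a family of MDPs with $T$ samples if, on each member, with probability at least $3/4$, it stops within $T$ steady-state samples and returns an $\epsilon$-optimal stationary policy.

\begin{theorem}
\label{thm:lower}
Let $A\ge2$.
\begin{enumerate}
\item[(a)] For $S\ge2$, $H_0\ge2$, and $\epsilon\le1/80$, there is a family with $\kappa\le2S$ and $H\le H_0$ whose solution requires
\[
T=\Omega\big(SA\min\{S,H_0\}/\epsilon^2\big).
\]
\item[(b)] For $S\ge7$ and $\epsilon\le1/6$, there is a family with $\kappa=A^{S-2}+S-1$ whose solution requires $T\ge\kappa/(4S)$.
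\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\kappa_0\ge2S$ and $H_0\in[2,\infty]$, and let $\epsilon\le1/(n^7\kappa_0)$. Over MDPs with $\kappa\le\kappa_0$ and $H\le H_0$, the two theorems give the minimax sample complexity
\[
\tilde\Theta\big(SA\min\{S,H_0\}/\epsilon^2\big).
\]
For $H_0=\infty$, this is $\tilde\Theta(S^2A/\epsilon^2)$. No finite number of simulator calls suffices on that class, as the proof of part (a) shows. Part (b) rules out a bound of the form $\mathrm{poly}(S,A,1/\epsilon)\,\kappa^{1-\alpha}$ for any $\alpha>0$.
\end{remark}

\begin{remark}
The linear speedup applies to both terms of $T$. Since agents are picked uniformly, a Chernoff bound shows that each supplies $O(T/N+\log(N/\delta))$ samples, except with a further probability $\delta$.
\end{remark}

\begin{remark}
The condition $\zeta=O(\epsilon)$ is needed for a common $\epsilon$-optimal policy to exist. Take two agents. If their dynamics agree and agent $i$ earns $\er$ exactly when it plays action $i$, then one of them loses $\er/2$.

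For the transitions, let $S\ep\le1$ and take a birth--death chain on $\{1,\dots,S\}$ with reward $1$ only at $S$. It moves down with probability $1/4$ and up with probability $(1+\ep\ind\{a=i\})/4$. Multiply the exit probabilities of both end states by a factor tending to zero. Then $r_i^\pi\to1/(1+e^{-g_i})$ uniformly in $\pi$, where $g_i=\sum_{s<S}\log(1+\ep\pi(i|s))\in[0,1]$. Each agent alone can reach $g_i\ge\frac34(S-1)\ep$. A common policy has $\min_ig_i\le\frac12(S-1)\ep$, so one agent loses $\Omega(S\ep)$.
\end{remark}

\begin{remark}
The theorems count samples, as in \cite{source}. They do not charge for the time a device takes to settle after its policy changes. We also do not claim that the design $\nu$ can be computed in polynomial time. The other optimization steps are linear or concave programs of polynomial size.
\end{remark}

\section{Proof of Main Result}
\label{sec:proof}

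We work under the hypotheses of Theorem~\ref{thm:upper}. In error bounds, $O(\cdot)$ hides absolute constants that do not depend on $c_0$, $C_0$, or $c_1$. We first choose $c_0$ small, and then $C_0$ large and $c_1$ small. The lemmas below are proved in Section~\ref{sec:tech}.

The first lemma says that relative errors in a policy cause only relative errors in its steady state.

\begin{lemma}
\label{lem:rel}
(a) For every $j$, we have $x/4\le x^j\le4x$ and $x^j_j\ge x_j/2$.

(b) Let $z>0$ and $z'\in\cD$ satisfy $|z'-z|\le\alpha z$, where $\alpha\le1/(10S)$. Then $|x^{\pi[z]}-z|\le O(S\alpha)\,z$.
\end{lemma}

Since $\Delta\ge0$, part (b) and \eqref{e:gap} show that the suboptimality of $\pi[z]$ is within a \emph{factor} $1\pm O(S\alpha)$ of $\ip{\Delta}{z}$. This is why the probing accuracy $\eta$ need not shrink with $\epsilon$.

Next, samples from a random agent match the mean MDP up to second order in $\zeta$.

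\begin{lemma}
\label{lem:het}
For every positive $\pi$ and every $i$, we have $|r_i^\pi-r^\pi|=O(\zeta)$. Consider a sample of $\pi$ from a uniformly random agent, with state-action pair $J$, reward $R$, and next state $s'$. For $j=(s,a)$ and $\bar s\ne s$,
\begin{align*}
\bP(J=j)&=x_j\,(1+O(\zeta^2)),\\
\bP(J=j,\ s'=\bar s)&=x_j\cP(\bar s|j)\,(1+O(\zeta^2)),\\
\bE[R\,\ind\{J=j\}]&=x_j\,(\cR_j+O(\zeta^2)).
\end{align*}
\end{lemma}

Let $F$ be the map in \eqref{e:F} with $x,x^j$ in place of $\hx,\hx^j$. The next lemma rewrites the constraints \eqref{e:flow} using only $n+1$ steady states. No transition probability appears in the new form.

\begin{lemma}
\label{lem:resp}
For every $z\in\bR^n$, the vector $F(z)$ satisfies \eqref{e:flow}, and $F(z)=z$ for $z\in\cD$. Also, $\hF\circ\hF=\hF$. Every point of $\cK$ has entries summing to one, and $\cK$ has at most $(n+1)^{S+1}$ vertices.
\end{lemma}

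\begin{lemma}
\label{lem:probe}
With probability at least $1-e^{-\ell}$, probing uses $O(\ell n^8/\min_sd^\pi(s))$ samples and gives
\begin{equation}
\label{e:acc}
|\hx-x|\le\eta x,\qquad|\hx^j-x^j|\le\eta x^j\quad\forall j.
\end{equation}
Under \eqref{e:acc}, the following hold.
\begin{enumerate}
\item[(a)] If $z\ge0$ and $\|z\|_x\le2\Lambda$, then $|\hF(z)-F(z)|\le\gamma x$.
\item[(b)] If $z\in\cK$, then $z\le2\Lambda x$, $F(z)\in\cD$, and $|F(z)-z|\le\gamma x\le32\gamma z$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:slope}
Suppose that \eqref{e:acc} holds, $\sigma>\epsilon/2$, and $\ip{\Delta}{x}\le\sigma$. With probability at least $1-e^{-\ell}$, the slope step uses
\[
O\big(\ell n\min\{S,1+H\}/\sigma^2+\ell n^5/\sigma\big)
\]
samples, and there is a number $b$ such that
\begin{equation}
\label{e:slope}
|\ip{\theta+\Delta}{z}-b|\le\sigma/64\qquad\forall z\in\cK.
\end{equation}
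\end{lemma}

The last lemma measures the progress of a phase. The quantity $\|x^*\|_x$ is small when the current policy covers an optimal one.

\begin{lemma}
\label{lem:prog}
Suppose that \eqref{e:acc} and \eqref{e:slope} hold and that $|\hx^\mu-x^\mu|\le\eta x^\mu$. Suppose also that $\ip{\Delta}{x}\le\sigma$ and $t\|x^*\|_x\le\Lambda/2$ for some $t\in(0,1]$. Then $x':=x^{\pi[w]}$ satisfies
\[
t\|x^*\|_{x'}\le\Lambda/4,\qquad x'\ge\sigma x^\mu/32.
\]
If $t=1$, then also $\ip{\Delta}{x'}\le\sigma/2$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Let $x^{(k)}$ be the occupancy measure of $\pi_k$, and let $t_k:=\min\{1,2^k/(\kappa A)\}$. We claim that, as long as the events in Lemmas~\ref{lem:probe} and \ref{lem:slope} have occurred in all earlier phases,
\begin{equation}
\label{e:inv}
\ip{\Delta}{x^{(k)}}\le\sigma_k,\quad
t_k\|x^*\|_{x^{(k)}}\le\frac\Lambda2,\quad
x^{(k)}\ge\frac{\sigma_k}{32}x^\mu.
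\end{equation}
For $k=0$, this holds because every suboptimality is at most one and $\|x^*\|_{x^\mu}\le\kappa A$.

Assume \eqref{e:inv} for $k$. Since $t_{k+1}\le2t_k$ and $\sigma_{k+1}\le\sigma_k$, Lemma~\ref{lem:prog} gives the second and third inequalities for $k+1$. If $k<K_0$, then $\sigma_{k+1}=1$ and the first is trivial. If $k\ge K_0$, then $t_k=1$, because \eqref{e:acc} in phase $0$ gives $2^{K_0}\ge\kappa A$. In this case $\sigma_{k+1}=\sigma_k/2$, and Lemma~\ref{lem:prog} gives the first inequality too.

The two probabilistic lemmas apply conditionally on the past. Since $n\ge4$, the total failure probability is at most $\sum_k2e^{-\ell_k}\le\delta$.

Suppose that no failure occurs. Then $K_0=O(\log(\kappa A))$, so there are $O(\log(\kappa A/\epsilon))$ phases, each with $\ell_k=O(L)$. By \eqref{e:inv}, $\min_sd^{\pi_k}(s)\ge\sigma_k/(32\kappa)$. Phase $k$ therefore uses
\[
O\big(Ln\min\{S,1+H\}/\sigma_k^2+Ln^8\kappa/\sigma_k\big)
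\]
samples. Over the executed phases, $\sum_k\sigma_k^{-q}\le K_0+O(\epsilon^{-q})$ for $q=1,2$. This gives the bound on $T$.

Finally, for every $i$,
\[
r_i^*-r_i^{\hat\pi}\overset{(a)}{\le}r^*-r^{\hat\pi}+O(\zeta)
\overset{(b)}{\le}\frac\epsilon2+O(c_1\epsilon)\le\epsilon.
\]
Step (a) uses Lemma~\ref{lem:het}, which is uniform over positive policies. Step (b) uses \eqref{e:gap}, \eqref{e:inv}, and the stopping rule. \qed

\section{Proofs of Technical Results}
\label{sec:tech}

We use the Markov chain tree theorem \cite{tree}. For an irreducible chain $Q$, the stationary probability of $s$ is proportional to the total weight of the spanning trees directed towards $s$. The weight of a tree is the product of its $S-1$ transition probabilities. These are off-diagonal entries of $Q$, one from each row other than $s$.

O'Cinneide's bound \cite{ocinneide} follows in this form. Suppose that $0<\alpha_s\le1\le\beta_s$ and $\alpha_sQ(s,s')\le Q'(s,s')\le\beta_sQ(s,s')$ for $s'\ne s$. Every tree weight then changes by a factor between $\prod_s\alpha_s$ and $\prod_s\beta_s$. Hence the stationary distributions satisfy
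\begin{equation}
\label{e:oc}
\Big(\prod_s\frac{\alpha_s}{\beta_s}\Big)d\le d'\le\Big(\prod_s\frac{\beta_s}{\alpha_s}\Big)d.
\end{equation}

\noindent\emph{Proof of Lemma~\ref{lem:rel}.}
For (a), let $j=(s,a)$ and $p=\pi(a|s)$. The ratio $\pi^j/\pi$ equals one outside $s$. At $s$, it lies between $1/(1+p)$ and $2/(1+p)$. By \eqref{e:oc}, $d^{\pi^j}/d^\pi\in[1/2,2]$. Both claims follow, because $\pi^j/\pi\in[1/2,2]$ and $\pi^j(a|s)\ge p$.

For (b), the vector $z'$ is positive, so it is the occupancy measure of $\pi[z']$. Let $q=(1+\alpha)/(1-\alpha)$. Then $\pi[z]/\pi[z']\in[1/q,q]$. By \eqref{e:oc}, the two stationary distributions agree within a factor $q^{2S}$. Thus $x^{\pi[z]}$ and $z$ agree within a factor $q^{2S+2}=1+O(S\alpha)$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:het}.}
Averaging $\cA_2$ over its first agent index gives $|\cP_i-\cP|\le\ep\cP$ off the diagonal. So each off-diagonal entry of $\cP_i^\pi$ is that of $\cP^\pi$ times a factor $1+b_i$, where $|b_i|\le\ep$ and $\sum_ib_i=0$.

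A product of $S-1$ such factors has the form
\begin{equation}
\label{e:form}
1+a_i+O(\zeta^2),\qquad a_i=O(\zeta),\quad\textstyle\sum_ia_i=0.
\end{equation}
This form is preserved by convex combinations whose weights do not depend on $i$. As $\zeta$ is small, it is also preserved by a product or quotient of two such expressions. The tree theorem therefore shows that $d_i^\pi(s)/d^\pi(s)$ has the form \eqref{e:form}. The same is then true of the ratio of the probabilities of $\{J=j,\ s'=\bar s\}$ at agent $i$ and in the mean MDP, whenever these are nonzero.

Averaging over $i$ removes $a_i$ and gives the first two identities. The differences $\cR_i(j)-\cR_j$ are at most $\er$ in size and sum to zero, which gives the third. Without averaging, the same expansions give $|r_i^\pi-r^\pi|=O(\zeta)$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:resp}.}
The map $E$ is a projection of rank $n-S$. Its kernel consists of the vectors $q(s)\pi(a|s)$ with $q\in\bR^{\cS}$. In particular, $E\hx=0$.

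Let $e_j$ be the $j$-th unit vector. By the definition of $\pi^j$, halving the $j$-th entry of $\hx^j$ gives a vector in this kernel. Hence $E\hx^j=\frac12\hx^j_j\,Ee_j$, and
\begin{equation}
\label{e:EF}
E\hF(z)=\sum_j(Ez)_j\,Ee_j=E^2z=Ez.
\end{equation}
The same calculation gives $EF(z)=Ez$.

The vector $F(z)$ is an affine combination of $x$ and the $x^j$, so it satisfies \eqref{e:flow}. Now let $z\in\cD$. Then $F(z)-z$ lies in the kernel of $E$, so it equals $q(s)\pi(a|s)$ for some $q$. By \eqref{e:flow}, $q^\top\cP^\pi=q^\top$ and $\sum_sq(s)=0$. Irreducibility forces $q=0$.

Since $\hF(z)$ depends on $z$ only through $Ez$, \eqref{e:EF} gives $\hF\circ\hF=\hF$. It also shows that $E$ maps the fixed points of $\hF$ bijectively onto the range of $E$. These fixed points thus form an affine space of dimension $n-S$, and their entries sum to one by \eqref{e:F}. Within this space, $\cK$ is defined by $n+1$ linear inequalities. A vertex is determined by $n-S$ of them, so there are at most $\binom{n+1}{S+1}$ vertices. \qed

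\medskip
\noindent\emph{Proof of Lemma~\ref{lem:probe}.}
Fix one of the sampled policies. Let $d$ be its stationary distribution in the mean MDP, and let $\bar d(s)$ be the probability of observing $s$. The event $\{\tau_s\le m\}$ says that a $\mathrm{Bin}(m,\bar d(s))$ variable is at least $m_0$. Chernoff bounds give
\[
|m_0/\tau_s-\bar d(s)|\le\eta\bar d(s)/4,
\]
except with probability $2e^{-\Omega(C_0\ell)}$. A union bound over all states and policies leaves a failure probability of at most $e^{-\ell}$.

By Lemma~\ref{lem:het} and $\zeta^2\le c_1^2n^{-4}$, we get $|m_0/\tau_s-d(s)|\le\eta d(s)/3$. Normalizing gives \eqref{e:acc}. Also, $\tau_s\le2m_0/d(s)\le8m_0/d^\pi(s)$ by Lemma~\ref{lem:rel}(a). As $m_0=O(\ell n^7)$, the sample count follows.

For (a), note that $z(s)/d^\pi(s)\le\sum_az(s,a)/x(s,a)$. Hence $\|Ez\|_x\le(1+A)\|z\|_x\le3A\Lambda$. Let $\lambda_j:=2(Ez)_j/x^j_j$. Lemma~\ref{lem:rel}(a) gives $\sum_j|\lambda_j|\le12A\Lambda$ and $|x^j-x|\le3x$. Passing from $F$ to $\hF$ multiplies $\lambda_j$ by a factor within $2\eta$ of one, and it changes $x^j-x$ by at most $5\eta x$. Therefore
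\begin{align*}
|\hF(z)-F(z)|&\le\eta x+12A\Lambda\big[6\eta+5\eta(1+2\eta)\big]x\\
&\le150A\Lambda\eta\,x=\gamma x.
\end{align*}

For (b), a point $z\in\cK$ has $\|z\|_x\le2\Lambda$, and so $z\le2\Lambda x$. It also has $z\ge x/32$. Since $\hF(z)=z$, part (a) gives $|F(z)-z|\le\gamma x\le32\gamma z$. Thus $F(z)$ is positive, and it lies in $\cD$ by Lemma~\ref{lem:resp}. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:slope}.}
We will use $\zeta^2\le2c_1^2\sigma/n^2$. Each of the three concentration statements below fails with probability at most $e^{-\ell}/3$ when $C_0$ is large.

\emph{The linear program.} For $j=(s,a)$, let
\[
u_j(h,r):=x_j\big[\cR_j-r+\cP_jh-h(s)\big].
\]
Self-transitions contribute nothing to $h(s')-h(s)$. So, for $h\in[0,S]^{\cS}$ and $r\in[0,1]$, Lemma~\ref{lem:het} gives
\begin{equation}
\label{e:ubias}
|\bE\hat u_j(h,r)-u_j(h,r)|=O(S\zeta^2)\,x_j.
\end{equation}
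Let $X_1$ be the $\ell_1$ deviation from its mean of the empirical average of $R\,e_J$. Let $X_2$ be that of the empirical distribution of $(J,s')$. For all such $(h,r)$ simultaneously,
\[
\|\hat u-\bE\hat u\|_1\le X_1+(S+1)X_2.
\]
Both averages involve independent vectors of $\ell_1$ norm at most one, in dimension at most $n^2$. Hence $\bE X_1,\bE X_2\le n/\sqrt{m_1}$. McDiarmid's inequality then gives $X_1,X_2=O(n\sigma/\sqrt{C_0})$. Together with \eqref{e:ubias}, this yields
\[
\sup_{h,r}\|\hat u(h,r)-u(h,r)\|_1\le Sn\sigma.
\]
Now $\|u(h^*,r^*)\|_1=\ip{\Delta}{x}\le\sigma$. So $(h^*,r^*)$ is feasible for \eqref{e:LP} whenever $H\le S$. Consequently, the slow case occurs only if $H>S$, and in the fast case
\begin{equation}
\label{e:cert}
\hat H\le\min\{S,H\},\qquad\|u(h,r)\|_1\le3Sn\sigma.
\end{equation}
The sample count now follows from Table~\ref{tab}.

\emph{The fast case.} Write $u=u(h,r)$, and let $\hat u$ come from the fresh batch. Fix $z\in\cK$ and let $z':=F(z)\in\cD$. By \eqref{e:flow} and \eqref{e:gap},
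\[
\sum_j\frac{z_j'}{x_j}u_j=r^*-r-\ip{\Delta}{z'}.
\]
Lemma~\ref{lem:probe}(b) gives $|\ip{\Delta}{z'-z}|\le\gamma\sigma$ and $|z_j/\hx_j-z_j'/x_j|\le\Lambda\eta+\gamma\le2\gamma$. With $b:=r^*-r$, it follows from \eqref{e:ubias} and \eqref{e:cert} that
\begin{multline}
\label{e:fast}
|\ip{\theta+\Delta}{z}-b|\le O(\gamma Sn\sigma+S\zeta^2)\\
+\sum_j\frac{z_j}{\hx_j}\,|\hat u_j-\bE\hat u_j|.
\end{multline}
The first term is $O(c_0+c_1^2)\sigma$.

For the second, let $D_j:=\sum_{s'}\cP(s'|j)(h(s')-h(s))^2$. The contribution of one sample to $m_2\hat u_j$ is at most $1+\hat H$ in size. By Lemma~\ref{lem:het}, its second moment is $O(x_j(1+D_j))$. Bernstein's inequality gives, for all $j$ simultaneously,
\[
|\hat u_j-\bE\hat u_j|=O\bigg(\sqrt{\frac{x_j(1+D_j)\ell}{m_2}}+\frac{(1+\hat H)\ell}{m_2}\bigg).
\]
Moreover,
\begin{align*}
\sum_jz_j'D_j&\overset{(a)}{=}2\sum_jz_j'\,h(s)\big[h(s)-\cP_jh\big]\\
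&\overset{(b)}{\le}2\hat H\sum_jz_j'\Big(1+\frac{|u_j|}{x_j}\Big)\\
&\overset{(c)}{=}O\big(\hat H(1+Sn^2\sigma)\big).
\end{align*}
Step (a) holds because $s$ and $s'$ have the same law under $z'$. Step (b) uses $0\le h\le\hat H$ and $|\cR_j-r|\le1$. Step (c) uses $z'\le3\Lambda x$ and \eqref{e:cert}.

We have $\|z\|_{\hx}\le\Lambda$ and $z_jx_j/\hx_j\le2z_j'$. By Cauchy--Schwarz, the sum in \eqref{e:fast} is therefore
\[
O\bigg(\sqrt{\frac{\Lambda(1+\hat H)(1+Sn^2\sigma)\ell}{m_2}}+\frac{\Lambda(1+\hat H)\ell}{m_2}\bigg),
\]
which is $O(\sigma/\sqrt{C_0})$. This proves \eqref{e:slope}.

\emph{The slow case.} Let $\theta^\circ_j:=r^*-\Delta_j$. For a vertex $v$ of $\cK$,
\begin{align*}
|r^{\pi[v]}-\ip{\theta^\circ}{v}|
&\overset{(a)}{=}|\ip{\Delta}{x^{\pi[v]}-v}|\\
&\overset{(b)}{\le}O(S\gamma)\ip{\Delta}{v}
\overset{(c)}{\le}O(S\gamma\Lambda\sigma).
\end{align*}
Step (a) uses \eqref{e:gap} and $\sum_jv_j=1$. Step (b) uses Lemmas~\ref{lem:rel}(b) and \ref{lem:probe}(b), together with $\Delta\ge0$. Step (c) uses $v\le2\Lambda x$. By Lemma~\ref{lem:het}, the expected reward of a sample of $\pi[v]$ is thus within
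\[
\xi=O(c_0+c_1^2)\,\sigma/\sqrt n
\]
of $\ip{\theta^\circ}{v}$.

Let $(v_t,R_t)$ be the data. There are at most $m_3+n^2\le2m_3$ of them, and $W:=\sum_tv_tv_t^\top\succeq m_3V$. For a vertex $v$, put $\omega_t:=v^\top W^+v_t$. Then $\sum_t\omega_tv_t=v$, so
\[
\ip{\theta-\theta^\circ}{v}=\sum_t\omega_t\big(R_t-\ip{\theta^\circ}{v_t}\big).
\]
Also, $\sum_t\omega_t^2=v^\top W^+v\le n/m_3$. The mean of the right side is therefore at most $\xi\sum_t|\omega_t|\le\xi\sqrt{2n}\le\sigma/128$ in size. By Hoeffding's inequality, the right side deviates from its mean by more than $\sigma/128$ with probability at most $2e^{-\Omega(C_0S\ell)}$.

By Lemma~\ref{lem:resp}, there are $e^{O(S\ell)}$ vertices. A union bound gives \eqref{e:slope}, with $b=r^*$, at every vertex. Convexity extends it to $\cK$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:prog}.}
Define
\[
z:=\big(1-\tfrac{7t}8\big)x+\tfrac{7t}8x^*\in\cD,\qquad\hat z:=\hF(z).
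\]
We have $\|z\|_x\le n+7\Lambda/16=29n$ and $F(z)=z$. Lemma~\ref{lem:probe}(a) gives $|\hat z-z|\le\gamma x$. Therefore $\|\hat z\|_{\hx}\le\Lambda$ and
\begin{equation}
\label{e:comp}
\hat z\ge\tfrac1{16}\hx+\tfrac{7t}8x^*,\qquad
\ip{\Delta}{\hat z}\le\big(1-\tfrac{7t}8+\gamma\big)\sigma.
\end{equation}
Since $\hF(\hat z)=\hat z$, we conclude that $\hat z\in\cK$.

The first-order optimality condition for $y$, in the direction of $\hat z$, reads
\[
\ip{\theta}{\hat z-y}+\frac{\sigma}{8n}\big(\|\hat z\|_y-n\big)\le0.
\]
By \eqref{e:slope}, $\ip{\theta}{\hat z-y}\ge\ip{\Delta}{y-\hat z}-\sigma/32$. Combining these with \eqref{e:comp} gives
\begin{equation}
\label{e:key}
\ip{\Delta}{y}+\frac{\sigma}{8n}\|\hat z\|_y\le\Big(\frac{37}{32}-\frac{7t}8+\gamma\Big)\sigma.
\end{equation}
Both terms on the left are nonnegative. Hence $\|\hat z\|_y\le10n$, and \eqref{e:comp} gives $t\|x^*\|_y\le12n$.

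The point $(1-\frac\sigma{16})F(y)+\frac\sigma{16}x^\mu$ lies in $\cD$ and is within $32\gamma w$ of $w$, by Lemma~\ref{lem:probe}(b). Lemma~\ref{lem:rel}(b) therefore gives $0.99w\le x'\le1.01w$. It follows that $x'\ge\sigma x^\mu/32$. It also follows that $x'\ge0.9y$, so $t\|x^*\|_{x'}\le14n\le\Lambda/4$.

If $t=1$, then \eqref{e:key} gives $\ip{\Delta}{y}\le(9/32+\gamma)\sigma$. Since $\ip{\Delta}{\hx^\mu}\le1+\eta$,
\[
\ip{\Delta}{x'}\le1.01\Big(\frac9{32}+\gamma+\frac{1+\eta}{16}\Big)\sigma\le\frac\sigma2,
\]
which is the last claim. \qed

\medskip
We turn to the lower bounds. By truncation, we may assume that the learner never draws more than $T$ samples. In both families, every stationary policy has a unique stationary distribution.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}(a).}
There is a hub with reward $0$, and there are $m:=S-1$ ordinary states with reward $1$. Let $p:=1/H_0$ and $\beta:=40\epsilon$, both at most $1/2$. Each ordinary state $s$ has a secret action $a_s^*$.

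From the hub, the chain moves to a uniform ordinary state with probability $p$, and stays otherwise. From an ordinary pair $(s,a)$, it moves to the hub with probability $p(1-\beta\ind\{a=a_s^*\})$, and to a uniform ordinary state otherwise.

Let $f(\pi):=\frac1m\sum_s\pi(a_s^*|s)$. The stationary distribution is uniform on the ordinary states. Balancing the flows at the hub shows that their total mass is
\[
r^\pi=\frac1{2-\beta f(\pi)}\in\Big[\frac12,\frac23\Big].
\]
Hence $\kappa\le2S$. We may take $h^*=0$ at the hub and $h^*=r^*/p$ elsewhere, so $H\le H_0$. Also, $r^*-r^\pi\ge\beta(1-f(\pi))/4$, so an $\epsilon$-optimal policy has $f\ge0.9$. A learner that solves the family thus has $\bE f(\hat\pi)\ge0.675$ on every member.

Fix $s$ and the secrets at the other states. Let $\bP_a$ be the law of the whole experiment when $a_s^*=a$. Let $\bP_0$ be the law when $s$ has no secret action. Consider one sample of a policy $\pi$ under $\bP_0$ and under $\bP_a$. We bound Bernoulli Kullback--Leibler (KL) divergences by $\chi^2$ divergences.

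The probability of an ordinary state differs by at most $\frac49\beta\pi(a|s)/m$. This contributes at most $\beta^2\pi(a|s)/m^2$ to the KL divergence. The next-state law differs only at the pair $(s,a)$, which occurs with probability at most $\pi(a|s)/m$. There, the divergence is at most $4p\beta^2$. The chain rule gives
\[
\sum_a\mathrm{KL}(\bP_0\,\|\,\bP_a)\le T\beta^2\Big(\frac1{m^2}+\frac{4p}m\Big)=:I.
\]
By the Pinsker and Cauchy--Schwarz inequalities,
\[
\frac1A\sum_a\bE_a\hat\pi(a|s)\le\frac1A+\sqrt{\frac I{2A}}.
\]
Averaging over $s$ and the other secrets yields $0.675\le\frac12+\sqrt{I/(2A)}$. Thus $I=\Omega(A)$, which is the claim. \qed

\medskip
On this family, $T$ simulator calls show a move from an ordinary state to the hub with probability at most $Tp$. All other outcomes can be generated without knowing the secrets. A simulator therefore needs $\Omega(H_0)$ calls, although $\kappa\le2S$ for every $H_0$.

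\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}(b).}
Let $M:=S-2$ and $B:=A^M\ge32$. The states are a base $o$ and levels $0,\dots,M$. Only level $M$ has reward $1$. From $o$, the chain moves to level $0$ with probability $1/B$, and stays otherwise. It leaves level $l$ with probability $A^{-l}$. On leaving a level $l<M$, it moves to $l+1$ if the action is the secret $a_l^*$, and to $o$ otherwise. On leaving level $M$, it moves to $o$.

Flow balance gives
\[
d^\pi(l)=\frac{d^\pi(o)}B\prod_{k<l}\big(A\,\pi(a_k^*|k)\big).
\]
For the uniform policy, this gives $\kappa=B+S-1\le2B$. Playing the secrets gives $r^*\ge1/3$. Now draw the secrets independently and uniformly. For any $\pi$ independent of them, $\bE\,d^\pi(l)\le1/B$ for each $l$.

Run the learner against a dummy oracle that always returns $(o,a,0,o)$ with $a\sim\pi(\cdot|o)$. Its queries and its output are then independent of the secrets. Couple this run with the real one until the real oracle first returns a sample of another form. At each query, this has probability at most $(M+1)/B+1/B=S/B$, on average over the secrets.

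The output of the dummy run has expected average reward at most $1/B$. By Markov's inequality, it is $\epsilon$-optimal with probability at most $6/B$. Hence $3/4\le(TS+6)/B$, and $T\ge B/(2S)\ge\kappa/(4S)$. \qed

\section{Conclusions}
\label{sec:conc}

Under steady-state sampling, slow dynamics have a bounded effect on the statistical cost of average-reward control. For small $\epsilon$, the minimax sample complexity is $\tilde\Theta(SA\min\{S,H\}/\epsilon^2)$. A parameter-free algorithm attains it, divides the work evenly among the agents, and returns one policy that serves all of them.

Three questions remain open. The lower-order term in Theorem~\ref{thm:upper} has a large polynomial factor, and we do not know its correct dependence on $S$, $A$, and $\epsilon$. It is also open whether the optimal leading term can be attained in polynomial time. Finally, our results are tabular, and an extension to linear function approximation would need a substitute for \eqref{e:oc} that does not grow with the number of states.

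\end{document}
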